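\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde O_P}

\title{Dimension limits for weakly dependent errors-in-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear \emph{errors-in-variables} model with $n$ observations and
$p\le n^{1-\tau}$ regressors is studied without sparsity. The design is nonrandom
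and well conditioned, its rows have length $O(\sqrt p)$, and the coefficient vector
has bounded length. The error columns are independent, possibly non-stationary
sequences with a common variance, $q>4$ bounded moments and mixing coefficients
$O(j^{-a})$, where $a(1-4/q)>2$. Serial dependence can give the \emph{total least
squares} (TLS) estimate a bias of order $p/n$, so TLS can fail to be root-$n$
consistent once $p\gg\sqrt n$. For $\alpha$-mixing errors, we prove that the minimax
rate for one coefficient is $n^{-1/2}+(p/n)^{s}$ with $s=a(1-2/q)$, up to a
logarithmic factor in the second term. Thus, for $p\asymp n^\kappa$, root-$n$
estimation is possible if $\kappa<1-1/(2s)$ and impossible if $\kappa>1-1/(2s)$.
For $\varphi$-mixing errors, the exponent $s$ lies between $1+a(1-1/q)$ and $1+a$.
All upper bounds are attained by one estimate, a power iteration over randomly
interleaved batches, which does not use $a$, $q$ or the error laws. Where its root-$n$
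rate is proved and the classical TLS variance does not degenerate, it is asymptotically
normal with that variance and yields asymptotically exact confidence intervals.
\end{abstract}

\noindent\emph{Keywords:} errors-in-variables, dependent errors, total least squares,
many regressors, minimax rate, asymptotic normality

\noindent\emph{Classification:} 62J05, 62M10, 62C20, 62E20

\section{INTRODUCTION}
We ask how many regressors a linear relation with weakly dependent measurement errors
may contain before root-$n$ inference on a coefficient becomes impossible. The answer
depends on the mixing rate, and total least squares break down well before the limit
is reached.

\subsection{Errors-in-variables model}
The observed $n\times p$ matrix $X$ and $n$-vector $Y$ follow the
\emph{errors-in-variables} (EIV) model
\begin{equation}\tag{E}
Y=Z\beta+\eps,\qquad X=Z+\Theta,
\end{equation}
where the design $Z$ is unknown and nonrandom, and $\Theta,\eps$ are random errors.
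Everything, including $p$, may change with $n$. The target is $v^\top\beta$ for a
nonrandom unit vector $v$. Put $d=p+1$ and
\[
W=[X,Y],\quad M=[Z,Z\beta],\quad \bE=[\Theta,\eps],\quad
\gamma=(\beta^\top,-1)^\top,\quad \Gamma=M^\top M/n,\quad S=W^\top W/n .
\]
Then $W=M+\bE$ and $M\gamma=0$. Rows $W_i,M_i,Z_i,\bE_i$ are written as column
vectors, $\theta_1,\dots,\theta_d$ are the columns of $\bE$, and $e_k$ is the $k$-th
basis vector. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is
$\|\cdot\|_F$, and the $L^r$ norm is $\|\cdot\|_r$. Finally, $\ell=\lceil\log n\rceil$.

\subsection{Weak dependence}
For a sequence $\xi=(\xi_i)$, let
\[
\alpha(\xi,j)=\sup|\prob(A\cap B)-\prob(A)\prob(B)|,\qquad
\varphi(\xi,j)=\sup|\prob(B\mid A)-\prob(B)|.
\]
Both suprema run over all $i$, all $A\in\sigma(\xi_u:u\le i)$ with $\prob(A)>0$, and
all $B\in\sigma(\xi_u:u\ge i+j)$. Clearly $\alpha\le\varphi$. See \cite{Bradley} for a
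survey of these coefficients.

\subsection{Error structure and design}
Fix $\tau\in(0,1)$, $q>4$ and $a$ such that
\[
a':=a(1-4/q)>2,
\]
and fix a sufficiently large constant $K\ge K_0(a,q)$. We assume the following.
\begin{itemize}
\item[(D)] We have $p\le n^{1-\tau}$, $\|\beta\|\le K$ and $\max_i\|Z_i\|^2\le Kp$.
The eigenvalues of $\Delta_n=Z^\top Z/n$ lie in $[K^{-1},K]$.
\item[(M)] The columns $\theta_1,\dots,\theta_d$ are mutually independent. All entries
of $\bE$ have mean zero, the same unknown variance $\sigma^2>0$, and $L^q$ norm at
most $K$.
\end{itemize}
For given $n$ and $p$, let $\cP^\alpha$ be the class of models that satisfy (D), (M)
and $\alpha(\theta_k,j)\le Kj^{-a}$ for all $k,j$. Define
$\cP^\varphi\subset\cP^\alpha$ in the same way with $\varphi$ in place of $\alpha$.
Orders in probability hold along every sequence of models in the class considered, and
hence uniformly.

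This is the structure used by Pe\v{s}ta \cite{Pesta13}, with $p$ allowed to grow. The
columns need not be stationary, and each may have its own serial dependence. We ask for
more than \cite{Pesta13} in two respects: the columns are mutually rather than pairwise
independent, and the $\alpha$-mixing is faster. The bound on the rows is weaker than
the entrywise bound on $Z$ imposed there.

\subsection{Total least squares estimate}
The TLS estimate $\widehat\beta$ is defined by requiring that
$(\widehat\beta^\top,-1)^\top$ be an eigenvector of $S$ for its smallest eigenvalue
\cite{GVL}. It is motivated by the identity $\E S=\Gamma+\sigma^2\Id$. Under (D), the
kernel of $\Gamma$ is spanned by $\gamma$, and the other eigenvalues of $\Gamma$ lie
in $[K^{-1},K(1+K^2)]$.

\subsection{Earlier results}
For fixed $p$, asymptotic normality of TLS with independent errors goes back to Gleser
\cite{Gleser}. Under mixing, Pe\v{s}ta proved strong consistency \cite{Pesta11},
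asymptotic normality \cite{Pesta13} and validity of the block bootstrap
\cite{Pesta17}. Qiu, Chen and Chen \cite{QCC} treat dependent random fields and
prewhitening, again with a fixed number of regressors. In these results the mixing
rate is a regularity condition and does not affect the rate of convergence. For large
$p$, Rudelson and Zhou \cite{RZ} bound the estimation error under dependent
measurement errors, and Belloni, Chernozhukov and Kaul \cite{BCK} construct confidence
bands for independent observations. Both works rely on sparsity.

Inference without sparsity beyond $p\approx\sqrt n$ is known in several neighbouring
problems. These include regression with an observed design \cite{CJN,CKR,MS} and
principal components of independent Gaussian vectors \cite{KLN}. For independent,
identically distributed data, bias can be removed by multiplying estimates computed
from disjoint subsamples \cite{Robins,KL}. Koltchinskii and Li \cite{KL} obtain in
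this way rates of the same form as ours, with an exponent given by the smoothness of
the functional. We borrow this principle. Here the functional is analytic, and the
obstacle is different: subsamples must be interleaved to represent an arbitrary
design, but far apart to be nearly uncorrelated. We know of no earlier result in which
the mixing rate determines the admissible number of regressors in the EIV model.

\section{ASYMPTOTIC NORMALITY AND ITS LIMITS}
Let $\Gamma^+$ be the Moore--Penrose inverse of $\Gamma$, and put
\begin{gather*}
x=(v^\top,v^\top\beta)^\top,\qquad
h=\Gamma^+x=[\Id,\beta]^\top(\Id+\beta\beta^\top)^{-1}\Delta_n^{-1}v,\\
\psi_i=(h^\top W_i)(\gamma^\top W_i),\qquad
\bar\psi=\frac1n\sum_{i=1}^n\psi_i,\qquad V_n=n\Var\bar\psi .
\end{gather*}
Both $x$ and $h$ are orthogonal to $\gamma$, so $\E\psi_i=0$. We shall see that $V_n$
is bounded. For fixed $p$, the leading term of the TLS estimate found in
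\cite{Pesta13} is $-\bar\psi$. All proofs are given in the Appendix.

\begin{proposition}[Bias of TLS]\label{p:tls}
In $\cP^\alpha$, $v^\top(\widehat\beta-\beta)=-\bar\psi+O_P(p/n)$. The remainder
cannot be improved. Namely, let $Z_{ik}=\sqrt2\cos(\pi k(i-1/2)/n)$ and $\beta=e_1$,
let $\eps$ be standard Gaussian white noise, and let the columns of $\Theta$ be
Gaussian MA(1) sequences with unit variance and lag-one correlation $\rho\in[0,1/2)$.
If $\sqrt n=o(p)$, then
\[
\frac np(\widehat\beta_1-\beta_1)\xrightarrow{P}\rho+\rho^2 .
\]
\end{proposition}

The limit vanishes only for serially independent errors. For $\rho>0$, every interval
of length $O_P(n^{-1/2})$ around $\widehat\beta_1$ has coverage tending to zero,
however it is calibrated.

We now define the new estimate. Fix an integer $R\ge1$ and put
\[
T=\ell^3,\qquad t_0=\ell^2,\qquad L=\max\{1,\lfloor n/(p\ell^8)\rfloor\},\qquad
m=n(1-1/\ell)/(RT).
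\]
\begin{enumerate}
\item \emph{Phases.} Draw independent uniform points $U_0,U_1,\dots$ on the circle
$\R/\mathbb Z$, independently of the data. For $i=cL+j$ with $0\le j<L$, put
$\omega_i=U_c+(j/L)\{U_{c+1}-U_c\}$ modulo $1$, where $\{\cdot\}$ is the fractional
part.
\item \emph{Batches.} Place $RT$ equally spaced arcs of length $m/n$ on the circle and
label them by pairs $(r,t)$, $r\le R$, $t\le T$. Let $I_{r,t}$ consist of the $i\le n$
whose phase lies in arc $(r,t)$, and put $S_{r,t}=m^{-1}\sum_{i\in I_{r,t}}W_iW_i^\top$.
\item \emph{Iteration.} Let $\eta$ be the largest number $2^j$, $j\in\mathbb Z$, not
exceeding $1/(2\|S\|)$. Define $\beta_{r,t}$ by requiring
$(\beta_{r,t}^\top,-1)^\top$ to be proportional to
\[
(\Id-\eta S_{r,t})\cdots(\Id-\eta S_{r,1})e_d ,
\]
with $\beta_{r,t}=0$ if the last coordinate of this vector vanishes.
\item \emph{Averaging.} Put $\widetilde\beta_r=(T-t_0)^{-1}\sum_{t_0<t\le T}\beta_{r,t}$
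and $\widetilde\beta=R^{-1}\sum_{r\le R}\widetilde\beta_r$.
\end{enumerate}
Step 3 is Oja's iteration \cite{Oja}, and step 4 is averaging in the sense of Polyak
and Juditsky \cite{PJ}. The construction does not use $a,q,K,\tau,\sigma^2$ or $v$.
Probabilities below include the randomness of the phases.

Call a sequence $\rho_n$ a \emph{lower rate} for a class $\cP$ if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\beta_1}\ \sup_{\cP}\
\prob(|\check\beta_1-\beta_1|\ge c\rho_n)\ge1/3,
\]
where the infimum is over all estimates, including randomized ones. We first treat
$\alpha$-mixing errors.

\begin{theorem}[Minimax rate in $\alpha$-mixing EIV]\label{t:alpha}
Let $s=a(1-2/q)$, and let $p=p_n\le n^{1-\tau}$ be any sequence.
\begin{enumerate}
\item[(i)] There is $C=C(a,q)$ such that, in $\cP^\alpha$,
\begin{equation}\label{expansion}
v^\top(\widetilde\beta-\beta)=-\bar\psi+o_P(n^{-1/2})
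+O_P\big((\log n)^C(p/n)^s\big).
\end{equation}
\item[(ii)] The sequence $n^{-1/2}+(p/n)^s$ is a lower rate for $\cP^\alpha$. If the
class is restricted to designs with $|Z_{ik}|\le K$, then $n^{-1/2}+(p/n)^a$ is a lower
rate.
\end{enumerate}
\end{theorem}

For $p\asymp n^\kappa$ with $0<\kappa<1$, the minimax rate in $\cP^\alpha$ is therefore
$n^{-\min\{1/2,\,s(1-\kappa)\}}$ up to logarithms. The worst-case rate of TLS is
$n^{-\min\{1/2,\,1-\kappa\}}$. Since $s>2$, the critical exponent $1-1/(2s)$ exceeds
$3/4$.

Under $\varphi$-mixing, the same estimate gains a further power of $p/n$.

\begin{theorem}[Rates in $\varphi$-mixing EIV]\label{t:phi}
Let $p=p_n\le n^{1-\tau}$ be any sequence.
\begin{enumerate}
\item[(i)] In $\cP^\varphi$, expansion \eqref{expansion} holds with $s=1+a(1-1/q)$.
\item[(ii)] The sequence $n^{-1/2}+(p/n)^{1+a}$ is a lower rate for $\cP^\varphi$, even
if the class is restricted to designs with $|Z_{ik}|\le K$.
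\end{enumerate}
\end{theorem}

Suppose that $a>2$ and that the errors have bounded moments of every order. Letting
$q\to\infty$ then gives the exponent $a$ under $\alpha$-mixing and $1+a$ under
$\varphi$-mixing, up to a factor $n^{o(1)}$ in the rate. These exponents are sharp,
because the examples behind the lower rates with exponents $a$ and $1+a$ have bounded
moments of every order.

The variance $V_n$ involves the design and the joint third and fourth moments of the
errors. It does not have to be estimated, because the $R$ runs can be compared with one
another, as in Ibragimov and M\"uller \cite{IM}.

\begin{corollary}[Asymptotic normality and confidence intervals]\label{c:clt}
Take the class and the exponent $s$ from part (i) of Theorem~\ref{t:alpha} or
Theorem~\ref{t:phi}. Suppose that $p\le n^{\kappa}$ for some $\kappa<1-1/(2s)$ and that
$\liminf V_n>0$. Then
\[
\sqrt{n/V_n}\;v^\top(\widetilde\beta-\beta)\xrightarrow{\mathcal D}\mathcal N(0,1).
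\]
If $R\ge2$ and
$\widehat\varsigma^{\,2}=(R-1)^{-1}\sum_r(v^\top\widetilde\beta_r-v^\top\widetilde\beta)^2$,
then $\sqrt R\,v^\top(\widetilde\beta-\beta)/\widehat\varsigma$ converges in
distribution to Student's law with $R-1$ degrees of freedom.
\end{corollary}

If the mixing coefficients decay exponentially, then $a$ may be taken arbitrarily
large, and the corollary covers every $\kappa<1$.

\section{CONCLUSIONS}
Under (D), (M) and polynomial mixing with $a(1-4/q)>2$, serial dependence limits the
dimension in two ways. It can bias TLS by an amount of order $p/n$, and this bias can be
removed without changing the asymptotic variance. It also creates an error that no
estimate can remove. Under $\alpha$-mixing this error is, up to logarithms, the largest
error covariance permitted at lag $n/p$.

\subsection{Discussion}
The lower bounds have a simple mechanism. With $p$ regressors, the design can absorb any
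small shift that is constant on $p-1$ consecutive blocks. The part of the error variance
carried by such shifts is therefore invisible, and the correction for attenuation
becomes ambiguous. The interplay of block effects and measurement error is familiar
from panel data \cite{GH}.

The limit concerns designs that vary over time in an unrestricted way. The proof of
\eqref{expansion} uses only parts (i) and (ii) of Lemma~\ref{l:batch}. If equally spaced
intervals of length about $m$ satisfy part (ii), they may serve as batches. Their
distance is then of order $n/\ell^4$, and the last term of \eqref{expansion} can be
dropped for all $p\le n^{1-\tau}$.

Some gaps remain. We do not remove the logarithmic factor, so the boundary case
$\kappa=1-1/(2s)$ is not settled. For finite $q$, our exponents differ by $a/q$ under
$\varphi$-mixing, and by $2a/q$ under $\alpha$-mixing with entrywise bounded designs.
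Slower mixing and $p$ proportional to $n$ are not covered. The powers of $\ell$ in the
construction were chosen to shorten the proofs and are not tuned for finite samples.

\appendix
\section{APPENDIX}
Constants $c,C>0$ depend only on $a,q,K,\tau,R$, and $n$ is large. We write
$A\lesssim B$ for $A\le C\ell^CB$, and $\tO(B)$ for $O_P(\ell^CB)$. The powers of
$\ell$ depend only on $a$ and $q$. The exponent $s$ is the one in part (i) of the
relevant theorem. Put $\Sigma_k=\Var\theta_k$. A subscript $I$ restricts a matrix to
the rows in $I$, and $P_J$ is the projection onto the coordinates in $J$.

Besides Burkholder's inequality and the martingale central limit theorem \cite{HH}, we
use three published facts.
\begin{itemize}
\item[(F1)] \cite[Appendix III]{HH}. Let $U$ be measurable with respect to the past and
$V$ with respect to the future. If $1/r+1/r'<1$, then
$|\Cov(U,V)|\le8\alpha^{1-1/r-1/r'}\|U\|_r\|V\|_{r'}$. Also,
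$|\Cov(U,V)|\le2\varphi^{1-1/q}\|U\|_{q/(q-1)}\|V\|_q$.
\item[(F2)] \cite[Theorem I]{Tropp}. For independent centred random matrices $H_k$ with
dimensions at most $n$,
\[
\Big(\E\Big\|\sum_kH_k\Big\|^2\Big)^{1/2}\le
C\sqrt{\ell\nu}+C\ell\big(\E\max_k\|H_k\|^2\big)^{1/2},
\]
where $\nu=\max\{\|\sum_k\E H_kH_k^\top\|,\|\sum_k\E H_k^\top H_k\|\}$.
\item[(F3)] A special case of \cite[Corollary 1]{Rio}. Let $(\zeta_{ni})$ be a centred
array, bounded in $L^r$, whose rows have $\alpha$-coefficients $O(j^{-a})$ uniformly in
$n$, where $a(1-2/r)>1$. If $\sum_ic_{ni}^2=O(1)$, $\max_i|c_{ni}|\to0$ and
$\Var\sum_ic_{ni}\zeta_{ni}\to V$, then $\sum_ic_{ni}\zeta_{ni}$ converges in
distribution to $\mathcal N(0,V)$.
\end{itemize}

\begin{lemma}[Moments]\label{l:mom}
All vectors and matrices of coefficients below are nonrandom.
\begin{enumerate}
\item[(i)] If $\xi=\bE u$ with $\|u\|\le1$, then $\|\Var\xi\|\le C$,
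$\|z^\top\xi\|_4\le C\|z\|$ and $\Var(\xi^\top A\xi)\le C\|A\|_F^2$.
\item[(ii)] Let $f_i=(x_i^\top W_i)(y_i^\top W_i)$ and
$w_i=|x_i^\top M_i|\|y_i\|+|y_i^\top M_i|\|x_i\|+\|x_i\|\|y_i\|$. Then
$|\Cov(f_i,f_j)|\le Cw_iw_j(1+|i-j|)^{-a'}$. Hence $\Var\sum_if_i\le C\sum_iw_i^2$ and
$V_n\le C$.
\item[(iii)] If $I,I'$ are at distance at least $g\ge2$, then the $I\times I'$
submatrix of each $\Sigma_k$ has norm at most $Cg^{1-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two, three or four entries of one column, with indices forming a set of diameter
$D$. Split the indices at their largest gap, which is at least $D/3$. The joint cumulant
equals the covariance between the products on the two sides, minus products of
covariances in which some pair crosses the gap. By (F1), it is at most $C(1+D)^{-a'}$
in absolute value. Cumulants add over independent columns. Therefore
\begin{equation}\label{cum}
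|\operatorname{cum}(u_1^\top\bE_{i_1},\dots,u_r^\top\bE_{i_r})|\le
C(1+D)^{-a'}\prod_j\|u_j\|,\qquad 2\le r\le4 .
\end{equation}
Expanding $\Cov(f_i,f_j)$ in cumulants gives (ii).

The bound on $\Var\xi$ follows from \eqref{cum} and the Schur test. The variance of
$\xi^\top A\xi$ consists of two trace terms, each at most $C\|A\|_F^2$, and of
$\sum A_{ij}A_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l)$. Since $a'>2$, the
absolute cumulants have bounded sum over $(k,l)$ for each $(i,j)$, so the Schur test
applies again. Taking $A=zz^\top$ completes (i).

In $\cP^\alpha$, (F1) gives $|\Sigma_k(i,j)|\le C|i-j|^{-s}$, and the Schur test gives
(iii). In $\cP^\varphi$, let $\mathcal F_i$ be the filtration of a column $\theta$,
trivial for $i\le0$, and let $Q_i=\E(\cdot|\mathcal F_i)-\E(\cdot|\mathcal F_{i-1})$.
By (F1) and duality, $\|Q_{i-j}\theta(i)\|_q\le C(1+j)^{1-s}$. Apply Burkholder's
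inequality to $\sum_iz_iQ_{i-j}\theta(i)$ and sum over $j\ge0$. This gives
$\|z^\top\theta\|_q\le C\|z\|$. By (F1) again, the covariance matrix between two
intervals at distance $j$ has norm at most $Cj^{1-s}$. Cut $\{1,\dots,n\}$ into
intervals of length $\lfloor g/2\rfloor$. A point of $I$ and a point of $I'$ never lie
in equal or adjacent intervals. The block Schur test now gives the bound
$C\sum_{j\ge1}(jg)^{1-s}\le Cg^{1-s}$.
\end{proof}

\begin{lemma}[Spectral norms]\label{l:norm}
We have $\E\|\bE\|\le C\ell\sqrt n$ and, for every nonrandom set $I$,
\[
\E\|M_I^\top\bE_I\|+\E\big\|\bE_I^\top\bE_I-|I|\sigma^2\Id\big\|\le C\ell^2\sqrt{np}.
\]
\end{lemma}

\begin{proof}
For a nonrandom $n\times d$ matrix $A$, Lemma~\ref{l:mom}(i) gives
\[
\E\max_k\|A^\top\theta_k\|^2\le C\|A\|_F^2+C\sqrt d\,\|AA^\top\|_F\le Cp\|A\|^2 .
\]
Applying (F2) to $H_k=A^\top\theta_ke_k^\top$, $k\in J$, we get
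$\E\|A^\top\bE P_J\|\le C\ell\sqrt p\,\|A\|$ for every $J$. The same argument with
$H_k=\theta_ke_k^\top$ bounds $\E\|\bE\|$. Since $\|M\|\le C\sqrt n$, the first term
in the lemma is settled.

For the second term we decouple, as in \cite{Vershynin}. The off-diagonal part of
$\bE_I^\top\bE_I$ is four times the average of $P_J\bE_I^\top\bE_IP_{J^c}$ over all
subsets $J$. Conditioning on the columns in $J$ bounds its expected norm by
$C\ell\sqrt p\,\E\|\bE\|$. Each centred diagonal entry has variance at most $Cn$, so
their maximum has expectation at most $C\sqrt{np}$.
\end{proof}

\begin{lemma}[Batches]\label{l:batch}
Put $\Gamma_{r,t}=m^{-1}\sum_{i\in I_{r,t}}M_iM_i^\top$ and $I_r=\bigcup_tI_{r,t}$.
\begin{enumerate}
\item[(i)] Different batches are at distance at least
$g=L/(R\ell^4)\asymp n/(p\ell^{12})$.
\item[(ii)] $\max_{r,t}\big(\|\Gamma_{r,t}-\Gamma\|+\big||I_{r,t}|/m-1\big|\big)=o_P(1)$.
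\item[(iii)] $n^{-1}\sum_{i\in I_r,\,j\in I_{r'}}\Cov(\psi_i,\psi_j)
=\mathbf 1\{r=r'\}V_n/R+o_P(1)$, where the covariances refer to the errors only.
\end{enumerate}
\end{lemma}

\begin{proof}
Each phase is uniform, and $\omega_i,\omega_j$ are at circular distance at most
$|i-j|/L$. The arcs are $1/(\ell RT)$ apart, which gives (i).

Call $\{i:\lfloor i/L\rfloor=c\}$ a cell. The phases in different even cells are
independent, and so are those in different odd cells. The contribution $G_c$ of a cell
to $\Gamma_{r,t}$ is positive semidefinite, has norm at most $CpL/m\le C\ell^{-5}$, and
satisfies $\sum_c\E G_c=\Gamma$. Thus $\|\sum_c\E G_c^2\|\le C\ell^{-5}$, and (F2) gives
$\E\|\Gamma_{r,t}-\Gamma\|^2\le C\ell^{-4}$. The same bound holds for $|I_{r,t}|/m-1$.
Summing over the $R\ell^3$ batches proves (ii).

By Lemma~\ref{l:mom}(ii), $|\Cov(\psi_i,\psi_j)|\le Cw_iw_j(1+|i-j|)^{-a'}$ with
$w_i=1+|h^\top M_i|$. Here $\sum w_i^2\le Cn$ and $\max w_i^2\le Cp$. Pairs with
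$|i-j|>H$ therefore contribute at most $CH^{1-a'}$ to either side of (iii). For
$|i-j|\le H$ with $H$ fixed,
\[
\prob(i\in I_r,\,j\in I_{r'})=\mathbf 1\{r=r'\}/R+O(1/\ell+TH/L).
\]
Group these pairs by the cell of $i$. The groups have a bounded range of dependence,
each is bounded by $CpL/n=o(1)$, and their absolute values have bounded sum. So the
variance of their sum tends to zero. Let $H\to\infty$ to finish.
\end{proof}

The next proposition is the main step. Its remainder is much smaller than the square of
the spectral norm of the noise, which is about $p/n$. Write
$A_{t:u}=A_tA_{t-1}\cdots A_u$, with the empty product equal to $\Id$.

\begin{proposition}[Linearization of a product]\label{p:lin}
Let $I_1,\dots,I_T$ be nonrandom sets at mutual distance at least $g\ge2$. Put
$S_t=m^{-1}W_{I_t}^\top W_{I_t}$, $N_t=S_t-\E S_t$ and
\[
r_n=(\sqrt p+pg^{1-s})/n .
\]
There is an event $\cG$ with $\prob(\cG)\to1$ that has the following property. For all
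nonrandom $A_t,\eta_t$ with $\|A_t\|\le1$ and $|\eta_t|\le C$, all nonrandom unit
vectors $x,y$, and every $T'\le T$, the quantity
\[
H=x^\top(A_{T'}-\eta_{T'}N_{T'})\cdots(A_1-\eta_1N_1)y-x^\top A_{T':1}y
+\sum_{t\le T'}\eta_t\,x^\top A_{T':t+1}N_tA_{t-1:1}y
\]
satisfies $\E(|H|\mathbf 1_\cG)\lesssim r_n$.
\end{proposition}

\begin{proof}
We switch on the error columns one at a time, in random order. Column-by-column
martingale decompositions are standard for random matrices \cite{BS}. We write the proof
for $T'=T$; the other cases are identical.

\emph{Step 1: good events.} For $J\subset\{1,\dots,d\}$, define $W^J$, $N_t^J$ and
$H(J)$ by replacing $\bE$ with $\bE^J=\bE P_J$. Then $H(\emptyset)=0$. Put
$\delta=\ell^9\sqrt{p/n}$, which is polynomially small. Let $\cG_J$ be the event that
$\|\bE^J\|\le\ell^2\sqrt n$ and
\[
2\|M_{I_t}^\top\bE^J_{I_t}\|+
\big\|(\bE^J_{I_t})^\top\bE^J_{I_t}-|I_t|\sigma^2P_J\big\|\le m\delta
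\quad\text{for all }t .
\]
This event depends only on the columns in $J$, and it shrinks as $J$ grows. Let
$\cG=\cG_{\{1,\dots,d\}}$. By Lemma~\ref{l:norm}, $\prob(\cG^c)\le C/\ell$.

Put $B_t=A_t-\eta_tN_t^J$ and
\[
x_t=B_{T:t+1}^\top x,\quad y_t=B_{t-1:1}y,\quad
\bar x_t=A_{T:t+1}^\top x,\quad\bar y_t=A_{t-1:1}y .
\]
On $\cG_J$ we have $\|N_t^J\|\le\delta$. Hence all products $B_{t:u}$ have norm at most
$2$, and $\|x_t-\bar x_t\|+\|y_t-\bar y_t\|\lesssim\delta$. Also
$\|W^J\|\lesssim\sqrt n$. Define $w_k\ge0$ from the $k$-th coordinates by
\[
w_k^2=\sum_t\Big[x_{t,k}^2+y_{t,k}^2+\bar x_{t,k}^2+\bar y_{t,k}^2
+\delta^{-2}(x_{t,k}-\bar x_{t,k})^2+\delta^{-2}(y_{t,k}-\bar y_{t,k})^2\Big].
\]
Then $\sum_kw_k^2\lesssim1$ on $\cG_J$.

\emph{Step 2: adding one column.} Fix $k\notin J$, condition on the columns in $J$, and
work on $\cG_J$. In Steps 2 and 3, expectations and $L^r$ norms are conditional. Write
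$e=e_k$, $w=w_k$, and let $\theta^{(t)}$ be the restriction of $\theta_k$ to $I_t$.
Then
\[
N_t^{J\cup\{k\}}-N_t^J=U_t:=b_te^\top+eb_t^\top+c_tee^\top,
\]
where $b_t=m^{-1}(W^J_{I_t})^\top\theta^{(t)}$ and
$c_t=m^{-1}(\|\theta^{(t)}\|^2-|I_t|\sigma^2)$. Both have mean zero. On
$\cG_{J\cup\{k\}}$ we have $\|b_t\|+|c_t|\le C\delta$. Lemma~\ref{l:mom}(i) gives
\begin{equation}\label{bc}
\|z^\top b_t\|_4\lesssim\|z\|n^{-1/2},\qquad\|c_t\|_2\lesssim n^{-1/2}.
\end{equation}
For $u>t$ write $B^{ut}=B_{u-1:t+1}$, and set
\begin{gather*}
\Lambda=\max_t\{|b_t^\top x_t|,|b_t^\top y_t|\},\qquad
\Omega=\max_{u>t}|b_u^\top B^{ut}b_t|,\\
\Lambda'=\max\Big\{\max_t|c_t|,\ \max_{u>t}|b_u^\top B^{ut}e|,\
\max_{u>t}|e^\top B^{ut}b_t|\Big\}.
\end{gather*}
The variable $b_u^\top B^{ut}b_t$ is a bilinear form in $\theta^{(u)}$ and
$\theta^{(t)}$. Its matrix has rank at most $d$ and norm $\lesssim1/n$. By
Lemma~\ref{l:mom}, its mean is $\lesssim pg^{1-s}/n$ in absolute value, and its standard
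deviation is $\lesssim\sqrt p/n$. Each maximum has at most $3T^2$ terms, so
\begin{equation}\label{three}
\|\Lambda\|_4\lesssim n^{-1/2},\qquad\|\Lambda'\|_2\lesssim n^{-1/2},\qquad
\|\Omega\|_2\lesssim r_n .
\end{equation}

\emph{Step 3: the increment.} Expand the product of the matrices $B_t-\eta_tU_t$, and
split each $U_t$ into its three summands, which we call letters. This gives
$H(J\cup\{k\})-H(J)=D_1+D_2+D_3$, where
\[
D_1=-\sum_t\eta_t(x_t^\top U_ty_t-\bar x_t^\top U_t\bar y_t),\qquad
D_2=\sum_{u>t}\eta_u\eta_t(x_u^\top b_u)(e^\top B^{ut}e)(b_t^\top y_t),
\]
and $D_3$ collects all other words with at least two letters. By \eqref{bc}, the
definition of $w$, and Lemma~\ref{l:mom}(iii),
\begin{equation}\label{D12}
\E D_1=0,\qquad\|D_1\|_2\lesssim\delta wn^{-1/2},\qquad
|\E D_2|\lesssim g^{1-s}/n,\qquad\|D_2\|_2\lesssim1/n .
\end{equation}

Consider a word with $r\ge2$ letters. Apart from the $\eta_t$, it is a product of two
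end factors, $r-1$ junctions between consecutive letters, and one factor $c_t$ for each
letter $c_tee^\top$. An end factor is bounded by $w$ or by $\Lambda$, according as its
outer letter exposes $e$ or $b_t$. A junction $e^\top B^{ut}e$ is bounded by $2$. Call
the other junctions and the factors $c_t$ \emph{small}. Each small factor is bounded by
$\Lambda'$ or $\Omega$, and on $\cG_{J\cup\{k\}}$ also by $C\delta$.

Every letter carries exactly one symbol $b$ or $c$. A factor of type $\Lambda$ or
$\Lambda'$ uses one symbol, and a factor of type $\Omega$ uses two. There are three
cases.
\begin{itemize}
\item If no end is of type $\Lambda$, the word contains a factor of type $\Omega$ or two
factors of type $\Lambda'$.
\item If exactly one end is of type $\Lambda$, the word contains a small factor.
\item If both ends are of type $\Lambda$, then either $r=2$ and the word belongs to
$D_2$, or the word contains a small factor.
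\end{itemize}
In all cases there are at least $(r-2)/2$ small factors. On $\cG_{J\cup\{k\}}$, a word
of $D_3$ is therefore bounded by
\[
C^r\delta^{\max(r/2-3,\,0)}
\big[w^2(\Omega+\Lambda'^2)+(w\Lambda+\Lambda^2)(\Lambda'+\Omega)\big].
\]
There are at most $(3T)^r$ words with $r$ letters, and
$\sum_r(CT)^r\delta^{\max(r/2-3,0)}\lesssim1$. By \eqref{three} and H\"older's
inequality,
\begin{equation}\label{D3}
\E\big(|D_3|\mathbf 1_{\cG_{J\cup\{k\}}}\big)\lesssim(w^2+n^{-1})r_n+w/n+n^{-3/2}.
\end{equation}

\emph{Step 4: summation.} Let $k_1,\dots,k_d$ be an independent uniform permutation of
the columns, and let $J_j=\{k_1,\dots,k_j\}$. Given $J_{j-1}$ and its columns, $k_j$ is
uniform on the remaining $d-j+1$ indices. Let $w^{(j)}$ be $w_{k_j}$ computed for
$J_{j-1}$ and multiplied by $\mathbf 1_{\cG_{J_{j-1}}}$. Then
$\E(w^{(j)})^2\lesssim1/(d-j+1)$, so
\[
\sum_j\E(w^{(j)})^2\lesssim1,\qquad\sum_j\E w^{(j)}\lesssim\sqrt p .
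\]
At step $j$, multiply $D_1$ and $D_2$ by $\mathbf 1_{\cG_{J_{j-1}}}$, and multiply $D_3$
by $\mathbf 1_{\cG_{J_j}}$. On $\cG$ this changes nothing, and the increments add up to
$H$. By \eqref{D12}, the terms $D_1$ sum to a martingale with $L^2$ norm
$\lesssim\delta n^{-1/2}\lesssim\sqrt p/n$. The terms $D_2$ sum to a martingale with
$L^2$ norm $\lesssim\sqrt p/n$ plus a drift $\lesssim pg^{1-s}/n$. By \eqref{D3}, the
terms $D_3$ have total $L^1$ norm $\lesssim r_n+\sqrt p/n+pn^{-3/2}\lesssim r_n$.
\end{proof}

The sequence $(\psi_i)$ depends on $d$ columns, so its mixing coefficients need not be
small uniformly in $p$. We therefore need a separate central limit theorem.

\begin{lemma}[Central limit theorem for the scores]\label{l:clt}
Let $\lambda_i=\lambda_{ni}$ be nonrandom and uniformly bounded, and put
$\Psi=n^{-1/2}\sum_i\lambda_i\psi_i$. If $\Var\Psi\to V$, then $\Psi$ converges in
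distribution to $\mathcal N(0,V)$.
\end{lemma}

\begin{proof}
Put $D=\operatorname{diag}(\lambda_i)$, $z=Mh$ and $u_k^2=h_k^2+\gamma_k^2$. Then
$\Psi=n^{-1/2}(z+\bE h)^\top D\bE\gamma$ and $\sum u_k^2\le C$. For $\epsilon>0$ let
$J=\{k:u_k>\epsilon\}$, and order the columns so that those in $J$ come first. Write
\[
\Psi=\Psi_J+\sum_{k\notin J}n^{-1/2}f_k^\top D\theta_k
+\sum_{k\notin J}n^{-1/2}h_k\gamma_k(\theta_k^\top D\theta_k-\sigma^2\tr D),
\]
where $\Psi_J$ is the centred version of $n^{-1/2}(z+\bE P_Jh)^\top D\bE P_J\gamma$, and
\[
f_k=\gamma_kz+\sum_{j<k}(\gamma_kh_j+h_k\gamma_j)\theta_j .
\]
The last sum in $\Psi$ has variance at most $C\epsilon^2$.

For fixed $\epsilon$, the rows of the at most $C/\epsilon^2$ columns in $J$ have
$\alpha$-coefficients $O(j^{-a})$, since the coefficients of independent sequences are
subadditive \cite[Theorem 5.2]{Bradley}. Apply (F3) with $r=q/2$ and
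$c_{ni}=(1+|z_i|)/\sqrt n$, noting that $\max_ic_{ni}^2\le Cp/n$. It shows that the
L\'evy distance between the law of $\Psi_J$ and $\mathcal N(0,\Var\Psi_J)$ tends to
zero. This remains true if $\epsilon=\epsilon_n\to0$ slowly enough, which we now assume.

Given the columns in $J$, the middle sum is a martingale in $k$. By
Lemma~\ref{l:mom}(i), the fourth moments of its increments sum to at most
$C\sum_{k\notin J}u_k^4\le C\epsilon^2$. The $k$-th conditional variance is
$n^{-1}f_k^\top D\Sigma_kDf_k$. By the same lemma, it has standard deviation at most
$Cu_k^2/\sqrt n$. Thus the total conditional variance differs from its mean by
$O_P(n^{-1/2})$. Pass to a subsequence along which this mean converges. By the
martingale central limit theorem, the conditional law of the middle sum converges in
probability to a fixed normal law. The middle sum is therefore asymptotically
independent of $\Psi_J$. The two are uncorrelated, so their variances add up to $V$ in
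the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tls}]
Put $N=S-\E S$. Lemma~\ref{l:norm} gives $\|N\|=o_P(1)$. Lemma~\ref{l:mom}(ii) gives
$y^\top Ny'=O_P(n^{-1/2})$ and $\|Ny\|=O_P(\sqrt{p/n})$ for bounded nonrandom $y,y'$.
With probability tending to one, the smallest eigenvalue $\sigma^2+\lambda$ of $S$ is
simple and has an eigenvector $\gamma+z$ with $z\perp\gamma$. Let $G$ be the inverse of
the compression of $\Gamma+N-\lambda\Id$ to $\gamma^\perp$, extended by zero. Then
$\|G-\Gamma^+\|=o_P(1)$, and the eigenvalue equation gives
\[
z=-GN\gamma,\qquad
\lambda\|\gamma\|^2=\gamma^\top N(\gamma+z)=O_P(n^{-1/2}+p/n).
\]
Since $Gx=h-G(Nh-\lambda h)$, we obtain
$x^\top z=-\bar\psi+(Nh-\lambda h)^\top GN\gamma$. The same computation for the
projection of $e_d$ onto $\gamma^\perp$ gives $z_d=O_P(n^{-1/2}+p/n)$. As
$v^\top(\widehat\beta-\beta)=x^\top z/(1-z_d)$,
\begin{equation}\label{second}
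v^\top(\widehat\beta-\beta)=-\bar\psi+(Nh)^\top\Gamma^+N\gamma+O_P(\sqrt p/n)+o_P(p/n).
\end{equation}
This proves the first claim.

In the example, $Z^\top Z=n\Id$, $x=e_1+e_d$, $h=x/2$ and
$\Gamma^+=xx^\top/4+\sum_{k=2}^pe_ke_k^\top$. Write $X^k,Z^k$ for the columns of $X,Z$,
and $\Sigma$ for the MA(1) covariance matrix. Put $u=\theta_1-\eps$ and
$w=Z^1+(\theta_1+\eps)/2$. Up to $O_P(1/n)$, the quadratic term in \eqref{second} equals
\[
n^{-2}\sum_{k=2}^p(w^\top X^k)(u^\top X^k).
\]
Given $u$ and $w$, the summands are independent, and their conditional variances have
expectation $O(n^2)$. The conditional mean of the sum is $w^\top Au$, where
$A=\sum_{k\ge2}Z^k(Z^k)^\top+(p-1)\Sigma$. We have $\|A\|_F^2+\|AZ^1\|^2\le Cpn^2$, so
$w^\top Au$ has standard deviation $O(n\sqrt p)$. Its mean is $\tr(A(\Sigma-\Id))/2$.
Now $(Z^k)^\top(\Sigma-\Id)Z^k=2\rho n+o(n)$ uniformly in $k\le p$, and
$\tr(\Sigma(\Sigma-\Id))=2\rho^2(n-1)$. Hence the quadratic term is
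$(\rho+\rho^2+o_P(1))p/n$. Finally, $\bar\psi=o_P(p/n)$ because $\sqrt n=o(p)$.
\end{proof}

\begin{proof}[Proof of part (i) of Theorems~\ref{t:alpha} and~\ref{t:phi}]
Condition on the phases. By Lemma~\ref{l:batch}, we may treat the batches as nonrandom
and the maximum in part (ii) of that lemma as $o(1)$. By Lemma~\ref{l:norm}, with
probability tending to one, $\eta(\|\Gamma\|+\sigma^2)\in[1/5,3/5]$. This leaves at most
two nonrandom values of $\eta$, and it suffices to treat each of them.

Fix $r$ and omit it from the batch indices. Put
\[
\mu_t=1-\eta\sigma^2|I_t|/m\in[1/3,1],\qquad\eta_t=\eta/\mu_t,\qquad
A_t=\Id-\eta_t\Gamma_t .
\]
Then $\Id-\eta S_t=\mu_t(A_t-\eta_tN_t)$. Each $A_t$ is symmetric and fixes $\gamma$,
and its eigenvalues on $\gamma^\perp$ lie in $[0,1-c]$.

Let $y=-\|\gamma\|^2e_d$ and $\Pi_t=(A_t-\eta_tN_t)\cdots(A_1-\eta_1N_1)$. The
projection of $y$ onto $\gamma$ is $\gamma$, so $\|A_{t:1}y-\gamma\|\le Ce^{-ct}$. By
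the definition of $\beta_{r,t}$,
\begin{equation}\label{ratio}
v^\top(\beta_{r,t}-\beta)=\frac{x^\top\Pi_ty}{-e_d^\top\Pi_ty}.
\end{equation}
Apply Proposition~\ref{p:lin} to the numerator and the denominator for each
$t_0<t\le T$. A union bound over $t$ costs only a power of $\ell$. By
Lemma~\ref{l:mom}(ii), the linear terms are $\tO(n^{-1/2})$. Hence the denominator is
$1+\tO(n^{-1/2}+r_n)$.

In the numerator, $x_{t,u}=A_{t:u+1}^\top x$ is orthogonal to $\gamma$ and has norm at
most $Ce^{-c(t-u)}$. Replacing $A_{u-1:1}y$ by $\gamma$ in the linear term therefore
causes an error $\tO(e^{-ct_0})$. This is smaller than any power of $1/n$, and so is
$x^\top A_{t:1}y$. Averaging \eqref{ratio} over $t$ gives
\[
v^\top(\widetilde\beta_r-\beta)=-\frac1{T-t_0}\sum_{u=1}^Th_u^\top N_u\gamma+\tO(r_n),
\qquad h_u=\eta_u\sum_{t=\max(u,t_0+1)}^Tx_{t,u}.
\]

The vectors $h_u$ are bounded and orthogonal to $\gamma$. Put
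$\bar\eta=\eta/(1-\eta\sigma^2)$. Then $\eta_t-\bar\eta\to0$ and
$\|A_t-(\Id-\bar\eta\Gamma)\|\to0$ uniformly in $t$. All these matrices contract
$\gamma^\perp$ at a uniform rate. Thus, uniformly in $t_0<u\le T-t_0$,
\[
h_u=\bar\eta\sum_{j\ge0}(\Id-\bar\eta\Gamma)^jx+o(1)=h+o(1)
\]
in norm. Consequently $\sum_u\|h_u-h\|^2=o(T)$. By Lemma~\ref{l:mom}(ii), replacing every
$h_u$ by $h$ causes an error with mean zero and variance at most
$C(Tm)^{-2}m\sum_u\|h_u-h\|^2=o(1/n)$. Since $(T-t_0)m=(1+o(1))n/R$,
\begin{equation}\label{group}
v^\top(\widetilde\beta_r-\beta)=-\frac Rn\sum_{i\in I_r}\psi_i+o_P(n^{-1/2})+\tO(r_n).
\end{equation}

By Lemma~\ref{l:batch}(ii), the indices outside all batches satisfy
$\sum(1+(h^\top M_i)^2)=o(n)$. Their scores therefore add up to $o_P(\sqrt n)$. Finally,
$\ell^C\sqrt p/n=o(n^{-1/2})$, and $pg^{1-s}/n\lesssim(p/n)^s$ by
Lemma~\ref{l:batch}(i). Averaging \eqref{group} over $r$ proves \eqref{expansion}.
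\end{proof}

\begin{proof}[Proof of part (ii) of Theorems~\ref{t:alpha} and~\ref{t:phi}]
Take the design of Proposition~\ref{p:tls}, standard Gaussian white noise, and
$\beta=0$ or $\beta=c_0n^{-1/2}e_1$. The two laws have Kullback--Leibler divergence
$c_0^2/2$. For small $c_0$, this shows that $n^{-1/2}$ is a lower rate in every class
considered. Let $s_*$ be the exponent claimed, that is, $a(1-2/q)$, $a$ or $1+a$. It
remains to treat those $n$ for which $(p/n)^{s_*}\ge n^{-1/2}$. Then $p\ge n^{3/4}$.

\emph{Step 1: regressors that absorb shifts.} Cut $\{1,\dots,n\}$ into $p-1$ consecutive
blocks whose lengths $L_c$ differ by at most one. In this proof, $L=\max L_c\asymp n/p$.
A \emph{shift} is a vector that is constant on each block. Let $O$ be the orthogonal
cosine matrix of order $p-1$, whose entries are at most $\sqrt{2/(p-1)}$ in absolute
value. On block $c$, let the last $p-1$ regressors equal the $c$-th row of
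$\sqrt{p-1}\,O$. These regressors are bounded by $\sqrt2$, and their Gram matrix divided
by $n$ is $\Id+o(1)$. Every shift is a linear combination of them. The squared length of
its coefficient vector is the mean square of its block values.

\emph{Step 2: hidden variance.} Put $t_*=c_0L^{-s_*}$ with $c_0$ small. For each
$t\in[0,2t_*]$ we construct a centred sequence $\nu_t$, with variance $1+t$ at every
index, and two random shifts $\zeta_t,\zeta'_t$ such that
\begin{equation}\label{hide}
\nu_t+\zeta'_t\overset{\mathcal D}{=}G+\zeta_t .
\end{equation}
Here $G$ is standard Gaussian white noise, and the summands on each side are
independent. All these sequences have independent blocks. Hence the mixing coefficients
of $\nu_t$ vanish at lags $j\ge L$. At smaller lags, only one block can meet both the
past and the future.

In the $\alpha$-mixing case, put $\pi_0=L^{-a}$. Let each block value of $\zeta_t$ be
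$\pm\sqrt{t/\pi_0}$ with probability $\pi_0/2$ each, and zero otherwise. Take
$\nu_t=G+\zeta_t$ and $\zeta'_t=0$. Setting the shift to zero on the one block in
question makes the past and the future independent, and it changes the law by at most
$\pi_0$ in total variation. So $\alpha(\nu_t,j)\le3L^{-a}$. Since
$t\le\pi_0^{1-2/q}$, the block values have $L^q$ norm at most one. Their squares are at
most $L^{2a/q}\le L^{s_*}\le C\sqrt n=o(p)$. When $s_*=a$, they are at most one.

In the $\varphi$-mixing case, let $f(y)=1-e^{1/2}\cos y$. For a standard normal variable
$\mathcal Z$ we have $\E f(\mathcal Z)=0$ and $\E\mathcal Z^2f(\mathcal Z)=1$, and
$|f|\le3$. On block $c$, let $\nu_t$ have density
\[
1+tL_c\,f\Big(L_c^{-1/2}\sum_iy_i\Big)
\]
with respect to the law of $G$ on that block. Since $f$ is even, $\nu_t$ is centred, and
its variance is $1+t$. The density is $1+O(c_0L^{-a})$ uniformly, and the reference law
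is a product. Therefore $\varphi(\nu_t,j)\le Cc_0L^{-a}$, and all moments are bounded.
Under both laws the block mean is independent of the deviations from it, and these
deviations have the same law. So \eqref{hide} holds if $\zeta_t$ and $\zeta_t'$ are
independent copies of the block means of $\nu_t$ and of $G$, respectively. Their maxima
are $O_P(\sqrt{\ell/L})=o_P(1)$.

In both cases, the shifts have mean square $o_P(1)$. The mixing bounds remain valid
after adding an independent sequence of independent variables, by the same arguments.

\emph{Step 3: two slopes with the same data.} For $\vartheta\in\{1,1+t_*\}$, let
$z_i=\pm(16\vartheta)^{-1/2}$ with independent fair signs. Given $z$, let all
$\xi_i,\xi'_i$ be independent with values in $\{-1,0,1\}$, second moments $1/2$, and
means $z_i$ and $\vartheta z_i$, respectively. The unconditional law of $(\xi_i,\xi_i')$
is determined by its moments of degree at most two in each variable. The nonzero ones
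are
\[
\E\xi_i^2=\E\xi_i'^2=1/2,\qquad\E\xi_i\xi'_i=1/16,\qquad\E\xi_i^2\xi_i'^2=1/4 .
\]
Thus the law of $(\xi,\xi')$ does not depend on $\vartheta$.

Put $t_X(\vartheta)=t_*-(1-1/\vartheta)/16$ and $t_Y(\vartheta)=t_*+(\vartheta-1)/16$,
and let $\bar\vartheta$ be the other value of the slope. Using independent copies of the
sequences from Step 2 at every occurrence, define
\begin{align*}
\zeta^X&=\zeta'_{t_X(\vartheta)}+\zeta_{t_X(\bar\vartheta)},&
X^1&=\xi+\nu_{t_X(\vartheta)}+\zeta^X,\\
\zeta^Y&=\zeta'_{t_Y(\vartheta)}+\zeta_{t_Y(\bar\vartheta)},&
Y&=\xi'+\nu_{t_Y(\vartheta)}+\zeta^Y .
\end{align*}
Here $X^1$ is the first column of $X$. Observe the other regressors with independent
Gaussian white noise of variance $\sigma^2=23/16+t_*$. By \eqref{hide}, the law of
$(X,Y)$ is symmetric in $\vartheta$ and $\bar\vartheta$. It is therefore the same for
both slopes.

Conditionally on $(z,\zeta^X,\zeta^Y)$, the data follow model (E). The first column of
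the design is $z+\zeta^X$, we have $\beta_1=\vartheta$, and the other coefficients
represent the shift $\zeta^Y-\vartheta\zeta^X$. The error columns
\[
\theta_1=\xi-z+\nu_{t_X(\vartheta)},\qquad
\eps=\xi'-\vartheta z+\nu_{t_Y(\vartheta)}
\]
are independent and centred. By the choice of $t_X$ and $t_Y$, both have variance
$\sigma^2$ at every index. So (M) and the required mixing condition hold.

Moreover, $\|\beta\|=1+o_P(1)$, and $\Delta_n$ is within $o_P(1)$ of
$\operatorname{diag}(1/16,\Id)$ in spectral norm. For the latter, the vector of inner
products of $z$ with the other regressors has expected squared length $O(np)=o(n^2)$.
By Step 2, (D) holds with probability tending to one. When $s_*$ is $a$ or $1+a$, so
does the entrywise bound on $Z$.

We have obtained two mixtures with the same law of the data and with slopes that differ
by $t_*\asymp(p/n)^{s_*}$. Each mixture gives mass $1-o(1)$ to the class. Under one of
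them, any estimate errs by at least $t_*/2$ with probability at least $1/2$. The
supremum of this probability over the class is therefore at least $1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:clt}]
The bound on $p$ makes the last term of \eqref{group} of order $o_P(n^{-1/2})$. Pass to
a subsequence along which $V_n\to V>0$, and condition on the phases. Apply
Lemma~\ref{l:clt} with weights that are constant on each $I_r$ and zero elsewhere. By
Lemma~\ref{l:batch}(iii) and the Cram\'er--Wold theorem,
\[
\big(\sqrt n\,v^\top(\widetilde\beta_r-\beta)\big)_{r\le R}
\xrightarrow{\mathcal D}\mathcal N(0,RV\Id).
\]
Both claims follow from the continuous mapping theorem.
\end{proof}

\end{document}
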